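# When Every Dealer Learns: Convergence, Regret and Disclosure in Multi-Task Credit Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javanmard, Ji and Xu study a bond dealer who learns her best competitor's quote from censored feedback and treats that quote as exogenous. We ask what happens when the competitors learn in the same way. In a market with $N$ symmetric dealers, $M$ securities and $d$-dimensional contexts, their episodic policy can cycle forever. We prove that a recursive version converges from every starting point, under each of four disclosure rules, without forced exploration and even if the dealers' model is wrong. The cumulative squared distance to the steady state is $O(Md\log T)$. It is $O(\delta_{\max}\sqrt{MT}+d\log T)$ when the policy is tuned to the heterogeneity $\delta_{\max}$ of the securities.

With independent private costs, dealers who use the equilibrium noise law reach the Bayes–Nash equilibrium, and all of them have logarithmic regret at once. Dealers who use Gaussian noise of standard deviation $\sigma$ have linear regret, and their markups depend on the disclosure rule. Publishing traded prices keeps the expected markup at or above $\sigma\sqrt{\pi/2}$, however many dealers compete. Showing only the second-best quote to the winner lets it fall like $\sigma/\sqrt{2\log N}$.

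## 1. Introduction

Much of the trading in corporate bonds is done by request for quote. A client asks a few dealers for a price and trades with the best of them. What the dealers learn afterwards depends on the market. In the European convention modelled in [20], the winner is told the second-best quote, called the *cover*, and the losers learn only that they lost. In the United States, the traded price is published through TRACE.

Javanmard, Ji and Xu [20] show how one dealer can learn to price many bonds from cover feedback. They model the yield of the best competitor level (BCL) as a linear function of a context plus Gaussian noise. Their Two-Stage Multi-Task (TSMT) policy has regret logarithmic in the horizon. Their Appendix B supports the linear model by deriving it from a Bayes–Nash equilibrium among dealers.

In that picture one dealer learns while her rivals already know everything. A successful method, however, will be adopted by the rivals too. Each dealer's data are then generated by the others' current estimates and censored by her own. Neither the regret theorem nor the equilibrium argument covers this case.

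### 1.1 The research question, our results and contributions

> *If every dealer fits the linear model to the other dealers' quotes, do the quotes settle, does logarithmic regret survive, and how does the disclosure rule affect what the client pays?*

We answer this question for symmetric dealers.

1. **Convergence.** TSMT need not settle when it faces itself (Proposition 3.6). A recursive version converges at the multi-task rate (Theorem 3.3). The theorem allows exact bond prices, correlated costs, and costs that are nonlinear in the context.
2. **Regret.** In the market of [20, Appendix B], every dealer has logarithmic regret if the assumed noise law is the equilibrium one. Every dealer has linear regret if it is Gaussian (Theorem 3.4).
3. **Disclosure.** With Gaussian learners, publishing trades puts a floor under markups that entry cannot remove. Cover-only disclosure has no such floor. When dealers' costs are close to one another, it gives strictly tighter quotes for every $N$ (Theorem 3.5).

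The usual sufficient condition for convergence of learning in games fails here, even locally. We replace it with a potential function that also measures the disagreement between each pair of dealers.

### 1.2 Related literature

**One learner.** Bidding under one-sided feedback is studied in [17], and with contexts in [16]. Xu and Wang [26] apply the online Newton step of [18] to contextual pricing. In these papers, as in [20], the environment does not learn. Our policy combines that step with the censored residual of Buckley and James [6] and the multi-task regularizer of [8, 14]. We claim no novelty for these ingredients.

**Simultaneous learning in first-price auctions.** Feng et al. [15] prove convergence to equilibrium for two bidders with uniform values, after an exploration phase. Deng et al. [11] treat fixed values, and gradient dynamics are analyzed in [1, 7]. Bichler et al. [5] show that the Bayesian first-price auction satisfies neither monotonicity nor the Minty condition.

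Those papers learn bids or bid functions directly, whereas our dealers learn the location of a given noise law as a function of the context. To our knowledge, Theorem 3.4 is the first logarithmic regret bound for all bidders simultaneously with private values, contexts and censored feedback.

**Misspecified competition.** Our Gaussian steady state is a Berk–Nash equilibrium in the sense of Esponda and Pouzo [13], and the dynamics are self-referential in the sense of [22]. Esponda [12] studies how feedback affects self-confirming equilibria of first-price auctions. In posted-price competition, misspecified regressions can sustain high prices [2, 10]. Light and Wang [21] relate the limit to the feedback structure under a stability condition. Wu and Zeevi [25] obtain $O(\sqrt T\log T)$ regret when all sellers model their rivals and explore. We need neither exploration nor a bound on the strength of the interaction between dealers.

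**Transparency.** Cont and Xiong [9] study tacit collusion among learning dealers. In the experiments of Banchio and Skrzypacz [3], more feedback makes Q-learning bidders more competitive. In our model the direction depends on who receives the feedback. Empirically, TRACE lowered trading costs [4]. Our clients do not learn, so we isolate only the effect on dealers.

### 1.3 Organization and notations

Section 2 describes the market. Section 3 gives the policy and the results, and Section 4 proves the main theorem. The other proofs are in Appendix A, and standard facts are in Appendix B.

We write $\|w\|_A^2=w^\top Aw$. Order statistics are decreasing: $v_{(1)}\ge\dots\ge v_{(N)}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put $R=\Phi/\varphi$ and $\lambda=\varphi/(1-\Phi)$.

## 2. The Problem Setup

**Requests and quotes.** There are $N\ge2$ dealers. Round $t$ proceeds as follows.

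1. All dealers see a buy request $\omega_t=(Z_t,x_t,V_t)$. It consists of a security $Z_t\in[M]$, a context $x_t\in\mathbb R^d$, and the yield-to-price map $V_t$ of a fixed-coupon bond.
2. Dealer $i$ privately sees her reservation yield $v_{i,t}$. Her cost is $V_t(v_{i,t})$.
3. She quotes a yield $r_{i,t}$. The highest yield, which is the lowest price, wins. Ties are broken by an independent, uniformly random priority order.
4. Each dealer learns whether she won. Some also learn their BCL, $y_{i,t}=\max_{k\ne i}r_{k,t}$.

The winner's BCL is the cover, and each loser's BCL is the traded yield. There are therefore four disclosure rules.

| Rule | Who learns her BCL |
|---|---|
| cover (as in [20]) | the winner |
| print (the trade is published) | the losers |
| full | everyone |
| none | nobody |

A winning quote $r$ earns the *exact profit* $V_t(r)-V_t(v)$. The *first-order profit* is the markup $v-r$. This is the objective of [20, Appendix B], up to a positive factor that does not depend on the quote.

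**Assumption 2.1.** The pairs $(\omega_t,v_t)$ are i.i.d. over $t$. Given $\omega_t$, the vector $v_t=(v_{1,t},\dots,v_{N,t})$ is exchangeable. Moreover $|v_{i,t}|\le\bar v$, $\|x_t\|_2\le\bar x$, and the first coordinate of $x_t$ is $1$.

Let $\pi_j=\mathbb P(Z_t=j)$. Two special cases will be used.

- In a **linear market**, profit is first-order and $v_{i,t}=m_t+\xi_{i,t}$, where $m_t=\langle\beta^{Z_t},x_t\rangle$. The shocks $\xi_{i,t}\in[-\Delta,\Delta]$ are exchangeable and independent of $\omega_t$. They may share a common component.
- An **independent market** is a linear market whose shocks are i.i.d. with distribution function $G$. We assume that $G$ is log-concave and has a positive $C^1$ density on $[-\Delta,\Delta]$. This is the market of [20, Appendix B] with added regularity. Uniform and truncated normal shocks qualify.

**Working models.** Each dealer acts as if her BCL were $b+\epsilon$. Here $b$ is her linear forecast, and $\epsilon$ has a fixed mean-zero law $F$. She quotes $q_t(v,b)$. We consider two specifications.

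*The Gaussian model.* Here $F=\mathcal N(0,\sigma^2)$, as in the main text of [20], and
$$q_t(v,b)=\arg\max_{r\le v}\ \mathrm{profit}_t(r,v)\,\Phi\big((r-b)/\sigma\big).\tag{2.1}$$
Either profit may be used. For exact profit we assume that $v\ge0$, that maturities are at most $\bar\tau$ years, and that the markup in (2.1) is capped at some $\bar m\le1/(2\bar\tau+3)$. For thirty-year bonds this allows about 160 basis points.

*The equilibrium model.* In an independent market let $K=G^{N-1}$. By [20, Appendix B], the quotes $m_t+a(\xi_{i,t})$ form a Bayes–Nash equilibrium, where
$$a(\xi)=\xi-\frac1{K(\xi)}\int_{-\Delta}^{\xi}K(s)\,ds.\tag{2.2}$$
Let $Y=a(\max_{k<N}\xi_k)$ and $c_0=\mathbb EY$. Take $F$ to be the law of $Y-c_0$, and set
$$q_t(v,b)=b-c_0+a(v-b+c_0).\tag{2.3}$$
This is the best response to the working model when $|v-b+c_0|\le\Delta$. Outside $[-\Delta,\Delta]$ we continue $a$ linearly, with slope $1$ on the left and slope $a'(\Delta)$ on the right. The continuation prevents atoms in the quotes.

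**Regret.** Let $\Pi_{i,t}(r)$ be dealer $i$'s expected profit from quoting $r$, given $\omega_t$, $v_{i,t}$ and the past of all dealers. Define
$$\mathrm{Regret}_i(T)=\mathbb E\sum_{t=1}^T\Big[\sup_r\Pi_{i,t}(r)-\Pi_{i,t}(r_{i,t})\Big].$$
As in [20], the benchmark knows the true current law of the BCL. It does not try to influence the rivals' future estimates.

## 3. The Recursive Multi-Task Pricing Policy

Stack the coefficients as $\theta=(\theta^1,\dots,\theta^M)$, and let $\Theta=\{\theta:\max_j\|\theta^j\|_2\le W\}$. Put $X_t=\mathbf e_{Z_t}\otimes x_t$, so that $\langle\theta,X_t\rangle=\langle\theta^{Z_t},x_t\rangle$. All forecasts lie in $[-B,B]$, where $B=W\bar x$.

A dealer who is not told her BCL imputes it from the working model. Define
$$e_-(z)=\mathbb E[\epsilon\mid\epsilon\le z],\qquad e_+(z)=\mathbb E[\epsilon\mid\epsilon>z],$$
with value $z$ when the conditioning event is null. Both functions are nondecreasing, and $e_-(z)\le z\le e_+(z)$. The dealer's *residual* is
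$$s=\begin{cases}y-b&\text{if }y\text{ is disclosed to her},\\ e_-(r-b)&\text{if it is not and she won},\\ e_+(r-b)&\text{if it is not and she lost}.\end{cases}\tag{3.1}$$
In the Gaussian model under the cover rule, $s/\sigma^2$ is the derivative in $b$ of the log-likelihood used by TSMT.

> **Algorithm 1: Recursive multi-task policy for dealer $i$**
>
> Choose $\alpha,\nu>0$ and $\theta_{i,1}\in\Theta$. Set $A_0=\big[(\mathbf 1\mathbf 1^\top+\nu^2I_M)\otimes I_d\big]^{-1}$. In each round $t$:
>
> 1. Forecast $b_{i,t}=\langle\theta_{i,t},X_t\rangle$ and quote $r_{i,t}=q_t(v_{i,t},b_{i,t})$.
> 2. Compute $s_{i,t}$ from (3.1), and set $A_t=A_{t-1}+\alpha X_tX_t^\top$.
> 3. Let $\theta_{i,t+1}$ be the $\|\cdot\|_{A_t}$-projection of $\theta_{i,t}+s_{i,t}A_t^{-1}X_t$ onto $\Theta$.

The dealers never communicate. They share the matrix $A_t$ because it depends only on public requests.

Let $h_t(c)$ be a dealer's expected residual, given $\omega_t$, when all forecasts equal $c$. Call $\theta_\star\in\Theta$ a **steady state** if, with $b_t^\star=\langle\theta_\star,X_t\rangle$,
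$$\mathbb E\big[h_t(b^\star_t)\langle\theta-\theta_\star,X_t\rangle\big]\le0\qquad\text{for all }\theta\in\Theta.\tag{3.2}$$
In the Gaussian model, this says that $\theta_\star$ maximizes the expected log-likelihood of the data it generates. Write
$$r^\star_{i,t}=q_t(v_{i,t},b^\star_t),\qquad \delta_{\max}=\min_{\|\theta^0\|_2\le W}\max_j\|\theta^j_\star-\theta^0\|_2 .$$

The convergence proof uses only the following properties.

**Assumption 3.1.**

(a) The quotes $q_t(v,b)$ are uniformly bounded for $|v|\le\bar v$ and $|b|\le B$, and are nondecreasing in $v$. Both $q_t(v,b)$ and $b-q_t(v,b)$ are nondecreasing in $b$.

(b) The functions $e_\pm$ are $L$-Lipschitz, with $L\ge1$.

(c) There are a steady state $\theta_\star$ and a constant $\mu>0$ such that, almost surely,
$$(c-b_t^\star)\big(h_t(c)-h_t(b_t^\star)\big)\le-\mu(c-b_t^\star)^2\qquad\text{for all }|c|\le B.$$

Parts (a) and (b) give a bound $|s_{i,t}|\le S$.

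**Lemma 3.2.** *Both working models satisfy Assumption 3.1 under every disclosure rule. In a linear market one can take $\theta_\star^j=\beta^j+c_\star\mathbf e_1$ for a constant $c_\star$, and $c_\star=c_0$ in the equilibrium model.*

In linear markets we always take $W$ large enough to contain these vectors in the interior of the ball. The steady-state BCL is then exactly linear in the context with i.i.d. noise, even if $F$ is wrong.

**Theorem 3.3 (Convergence).** *Suppose Assumptions 2.1 and 3.1 hold, and put $\kappa=4L/\mu$. Let all dealers run Algorithm 1 with the same $\nu$ and the same $\alpha\le\mu/(2+2\kappa N)$. Then, under each disclosure rule,*
$$\mathbb E\sum_{t=1}^T\sum_{i=1}^N(r_{i,t}-r^\star_{i,t})^2\le\mathbb E\sum_{t=1}^T\sum_{i=1}^N(b_{i,t}-b^\star_t)^2\le C\,\mathcal C_T,$$
*where*
$$\mathcal C_T=1+\max_i\|\theta_{i,1}\|_{A_0}^2+\frac{M\delta_{\max}^2}{\nu^2}+d\log\Big(1+\frac Td\Big)+\sum_{j=1}^Md\log\Big(1+\frac{\nu^2\pi_jT}d\Big).$$
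*The constant $C$ is polynomial in $N,L,S,W,\bar x,1/\mu$ and $1/\alpha$. If $\mathbb E X_tX_t^\top$ is nonsingular, then $\|\theta_{i,t}-\theta_\star\|_2^2=O(t^{-1}\log^3t)$ almost surely for every $i$.*

Suppose the dealers start from zero. Taking $\nu=1$ gives $\mathcal C_T=O(Md\log T)$ with no knowledge of $\delta_{\max}$. This is within a logarithmic factor of the one-dealer bound in [20], which contains an additive term $Md$. If a positive bound $\bar\delta\ge\delta_{\max}$ is known, taking $\nu^2=\bar\delta\sqrt{M/T}$ gives $\mathcal C_T=O(\bar\delta\sqrt{MT}+d\log T)$.

**Theorem 3.4 (Regret).** *In an independent market, let all dealers run Algorithm 1 as in Theorem 3.3, under any disclosure rule.*

*(i) With the equilibrium model, the steady-state quotes are the Bayes–Nash quotes. Every dealer has $\mathrm{Regret}_i(T)\le C'\mathcal C_T$, where $C'$ depends only on $G,N,W,\bar x$ and $\alpha$.*

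*(ii) With the Gaussian model and any $\sigma>0$, every dealer has $\mathrm{Regret}_i(T)=\Omega(T)$.*

The next theorem describes the prices at which Gaussian learners settle.

**Theorem 3.5 (Markups).** *Consider the Gaussian model at its steady state, and let $\mathsf m$ be the winner's markup.*

*(i) Suppose $\theta_\star$ is interior to $\Theta$ and the markup cap, if any, does not bind. Under the print or full rule, for every $N$ and either profit,*
$$\mathbb E\,\mathsf m\ge\max\Big\{\sigma\sqrt{\pi/2},\ \ \tfrac35\,\mathbb E\big|v_{(1),t}-b_t^\star\big|\Big\}.$$

*(ii) In a linear market under the cover or none rule, with $\sigma$ and $\Delta$ fixed and $N\to\infty$,*
$$\mathsf m=(1+o(1))\frac{\sigma}{\sqrt{2\log N}},$$
*uniformly over the law and the realization of the shocks.*

*(iii) In a linear market, suppose that*
$$D:=\mathbb E\Big[\xi_{(1)}-\frac1{N-1}\sum_{n\ge2}\xi_{(n)}\Big]<\sigma\sqrt{2/\pi}.$$
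*Then $\mathsf m^{\rm cover}<\mathsf m^{\rm full}<\mathsf m^{\rm print}$ for every realization of the shocks.*

### 3.1 Discussion I: disclosure and the episodic benchmark

Part (iii) has a simple explanation. When quotes are closer together than the model expects, an uninformed loser imagines that she lost by a wide margin, so she quotes more aggressively. An uninformed winner imagines that she won by a wide margin, so she retreats. Publishing the trade corrects the first error, which favored the client. Showing the cover corrects the second, which hurt the client.

The effect can be large. Take two dealers and $\xi\equiv0$. The steady-state equations (A.2) below become scalar, and their solutions give markups of about $0.87\sigma$ under cover, $1.25\sigma$ under full and $1.98\sigma$ under print.

The second bound in part (i) shows that the floor does not come from choosing $\sigma$ too large. Suppose all dealers have the same nonconstant shock $\xi$. Competitive markups are then zero. Yet with published trades, $\mathbb E\,\mathsf m\ge\frac35\min_c\mathbb E|\xi-c|$ for every $\sigma$ and every $N$.

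The recursive update also matters. TSMT uses episodes of lengths $1,2,4,\dots$ and refits on the previous episode alone. If a dealer lost that whole episode, her likelihood has no maximizer. In dimension one we read her projected estimate as $W$, the maximizer over $[-W,W]$.

**Proposition 3.6.** *Consider a linear market with $N=2$, $M=d=1$, $\beta=0$ and the cover rule. Both dealers run TSMT with the first-order quote (2.1), starting from any estimates. If $2\Delta+\sigma^2/W\le\sigma/2$, the dealers take turns winning every request of an episode, forever.*

### 3.2 Discussion II: proof challenges

Let $H_i(b)$ be dealer $i$'s expected residual, given the request, at the forecast profile $b$. Put $u_i=b_i-b^\star$. The standard argument needs the Minty condition $\sum_iu_iH_i(b)\le0$, and this fails.

To see it, take the full rule, $v_i\equiv0$ and the first-order Gaussian model. At the steady state the quote is $b^\star$ and $\partial_bq=1/2$. If $u_1=\eta$ and $u_k=\eta/4$ for $k\ge2$, then
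$$\sum_iu_iH_i(b)=\frac{N-15}{16}\,\eta^2+O(\eta^3),$$
which is positive for small $\eta>0$ when $N\ge16$.

The field $H$ is cooperative in the sense of Hirsch [19]. However, regression on contexts does not preserve order, so comparison principles do not apply to the iterates. The field can also be discontinuous when reservation yields tie.

We use order only within a single round, to show that the dealers' forecasts move toward one another. Tracking pairwise differences is a familiar idea in synchronization theory [24]. The new step is Lemma 4.2, which shows that the decrease in disagreement always pays for the failure of the Minty condition.

## 4. Proof of the Main Theorem

In the first two lemmas we fix a request and drop the index $t$. Rank the dealers by quote, breaking ties by priority. Depending on the disclosure rule, the residuals are
$$\begin{aligned}&r_{(2)}-b\ \text{ or }\ e_-(r_{(1)}-b)&&\text{at rank }1,\\ &r_{(1)}-b\ \text{ or }\ e_+(r_{(n)}-b)&&\text{at rank }n\ge2,\end{aligned}\tag{4.1}$$
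where $b$ is the forecast of the dealer holding that rank.

**Lemma 4.1 (Order properties).** *On $[-B,B]^N$ the following hold.*

*(i) $H_i$ is nonincreasing in $b_i$ and nondecreasing in $b_k$ for $k\ne i$.*

*(ii) If $b_i\ge b_k$, then $H_i(b)\le H_k(b)$.*

*(iii) For $|c|\le B$, we have $\big|\frac1N\sum_iH_i(b)-h(c)\big|\le2L\max_i|b_i-c|$.*

*Proof.* (i) Fix the reservation yields and the priority order. Under every rule, $s_i\le r_i-b_i$ after a win and $s_i\ge r_i-b_i$ after a loss.

Raising $b_k$ weakly raises $y_i$. If dealer $i$'s outcome is unchanged, $s_i$ does not decrease. Otherwise a win becomes a loss, and $s_i$ moves from at most $r_i-b_i$ to at least $r_i-b_i$.

Raising $b_i$ weakly raises $r_i$, and weakly lowers both $r_i-b_i$ and $y_i-b_i$. If the outcome is unchanged, $s_i$ does not increase. Otherwise a loss becomes a win. Then $s_i$ moves from at least the old value of $r_i-b_i$ to at most the new one. Taking expectations proves (i).

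(ii) Let $b'$ be $b$ with coordinates $i$ and $k$ swapped. Exchangeability gives $H_k(b)=H_i(b')$, and (i) gives $H_i(b')\ge H_i(b)$.

(iii) Let $\eta=\max_i|b_i-c|$, and replace every forecast by $c$. Each quote moves by at most $\eta$, and hence so does each $r_{(n)}$. By (4.1), the residual at each rank moves by at most $2L\eta$, whoever holds that rank. Sum over the ranks. ∎

**Lemma 4.2 (Drift).** *Let $\tilde H_i=H_i(b)-h(b^\star)$. For every $b\in[-B,B]^N$,*
$$\sum_iu_i\tilde H_i+\kappa\sum_{i<k}(u_i-u_k)(\tilde H_i-\tilde H_k)\le-\frac\mu2\sum_iu_i^2 .$$

*Proof.* By Lemma 4.1(ii), every pair term is nonpositive, so we may discard any of them. We first treat $P=\{i:u_i>0\}$, assuming it is nonempty. Relabel so that $U=u_1$ is the largest $u_i$. Lemma 4.1(i) and Assumption 3.1(c) give
$$\tilde H_1\le h(b_1)-h(b^\star)\le-\mu U.\tag{4.2}$$
Put $\eta=U/(1+\kappa)$ and $I=\{i:u_i\ge U-\eta\}$. Note that $1\in I\subseteq P$.

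*Dealers far from the top.* If $i\in P\setminus I$, then $0<u_i\le\kappa(U-u_i)$. Since $\tilde H_1\le\tilde H_i$,
$$u_i\tilde H_i+\kappa(U-u_i)(\tilde H_1-\tilde H_i)\le u_i\tilde H_1\le-\mu Uu_i.\tag{4.3}$$

*Dealers near the top.* Form $b'$ from $b$ by raising every coordinate outside $I$ to $b_1-\eta$. The three parts of Lemma 4.1, in order, give
$$\frac1{|I|}\sum_{i\in I}H_i(b)\le\frac1{|I|}\sum_{i\in I}H_i(b')\le\frac1N\sum_{i=1}^NH_i(b')\le h(b_1)+2L\eta .$$
We have $2L\eta\le\mu U/2$. By (4.2), the average of $\tilde H_i$ over $I$ is therefore at most $-\mu U/2$. The sequences $u_i$ and $\tilde H_i$ are oppositely ordered, so Chebyshev's sum inequality gives
$$\sum_{i\in I}u_i\tilde H_i\le-\frac{\mu U}2\sum_{i\in I}u_i.\tag{4.4}$$

Add (4.4) to the sum of (4.3) over $P\setminus I$, and use $Uu_i\ge u_i^2$. The single terms and pair terms within $P$ then total at most $-\frac\mu2\sum_{i\in P}u_i^2$.

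Lemma 4.1 and Assumption 3.1(c) are unchanged when we reverse the signs of all forecasts and all residuals. The same bound thus holds within $\{i:u_i<0\}$. The two sets use disjoint pairs, so the bounds add. ∎

**Lemma 4.3 (Multi-task geometry).** *We have $\|\theta_\star\|_{A_0}^2\le W^2+M\delta_{\max}^2/\nu^2$. If security $j$ is requested $T_j$ times up to round $T$, then*
$$\alpha\sum_{t=1}^T\|X_t\|^2_{A_t^{-1}}\le d\log\Big(1+\frac{\alpha\bar x^2T}d\Big)+\sum_jd\log\Big(1+\frac{\alpha\bar x^2\nu^2T_j}d\Big).$$

*Proof.* Write $A_0^{-1}=JJ^\top$ with $J=[\mathbf 1\otimes I_d,\ \nu I_{Md}]$. Then $\|Jw\|_{A_0}\le\|w\|_2$. For the first claim take $w=\big(\theta^0,((\theta^j_\star-\theta^0)/\nu)_j\big)$, where $\theta^0$ attains $\delta_{\max}$.

Next,
$$\alpha\|X_t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
The sum over $t$ is thus at most $\log\det(I_T+\alpha\Gamma_0+\alpha\nu^2\Gamma_1)$. Here $\Gamma_0$ has entries $\langle x_s,x_t\rangle$, and $\Gamma_1$ has entries $\langle x_s,x_t\rangle\mathbf 1\{Z_s=Z_t\}$. Split this determinant by Fact B.2. The matrix $\Gamma_0$ and each of the $M$ blocks of $\Gamma_1$ have rank at most $d$. Their traces are at most $\bar x^2T$ and $\bar x^2T_j$, respectively. The arithmetic–geometric mean inequality finishes the proof. ∎

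We can now prove Theorem 3.3. Define
$$\Lambda_t=\sum_i\|\theta_{i,t+1}-\theta_\star\|_{A_t}^2+\kappa\sum_{i<k}\|\theta_{i,t+1}-\theta_{k,t+1}\|_{A_t}^2 .$$
For $w\in\mathbb R^N$ let $\mathcal Q(w)=\sum_iw_i^2+\kappa\sum_{i<k}(w_i-w_k)^2$. Then $\mathcal Q(w)\le(1+\kappa N)\|w\|_2^2$.

All dealers use the same projection. It fixes $\theta_\star$ and is nonexpansive in $\|\cdot\|_{A_t}$. With $u_{i,t}=b_{i,t}-b_t^\star$, expanding the squares therefore gives
$$\begin{aligned}\Lambda_t-\Lambda_{t-1}\le{}&\alpha\mathcal Q(u_t)+\mathcal Q(s_t)\|X_t\|_{A_t^{-1}}^2\\&+2\Big[\sum_iu_{i,t}s_{i,t}+\kappa\sum_{i<k}(u_{i,t}-u_{k,t})(s_{i,t}-s_{k,t})\Big].\end{aligned}$$

Let $\mathcal F_{t-1}$ contain the past of all dealers. Given $\mathcal F_{t-1}$ and $\omega_t$, the mean of $s_{i,t}$ is $H_i(b_t)$. By Lemma 4.2, the conditional mean of the bracket is at most
$$-\frac\mu2\|u_t\|_2^2+h_t(b_t^\star)\sum_i\langle\theta_{i,t}-\theta_\star,X_t\rangle .$$
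The request $\omega_t$ is independent of $\mathcal F_{t-1}$. By (3.2), the last term has nonpositive mean given $\mathcal F_{t-1}$. Also, $\alpha\mathcal Q(u_t)\le\frac\mu2\|u_t\|_2^2$ by the choice of $\alpha$.

Put $\rho_t=(1+\kappa N)NS^2\|X_t\|^2_{A_t^{-1}}$. We have shown that
$$\mathbb E\Big[\Lambda_t+\frac\mu2\|u_t\|_2^2-\rho_t\ \Big|\ \mathcal F_{t-1}\Big]\le\Lambda_{t-1}.\tag{4.5}$$
Summing over $t$ yields
$$\frac\mu2\,\mathbb E\sum_{t\le T}\|u_t\|_2^2\le(1+\kappa N)\sum_i\|\theta_{i,1}-\theta_\star\|_{A_0}^2+\mathbb E\sum_{t\le T}\rho_t .$$
Apply Lemma 4.3 and Jensen's inequality, using $\mathbb ET_j=\pi_jT$. This gives the bound on the forecasts. The bound on the quotes follows because $q_t$ is $1$-Lipschitz in $b$.

For the last claim, Lemma 4.3 gives deterministic numbers $\bar\rho_n=O(n)$ with $\sum_{t\le2^n}\rho_t\le\bar\rho_n$. By (4.5), the process $\Lambda_t+\bar\rho_n-\sum_{s\le t}\rho_s$ is a nonnegative supermartingale for $t\le2^n$. Ville's maximal inequality gives
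$$\mathbb P\Big(\max_{t\le2^n}\Lambda_t\ge n^3\Big)=O(n^{-2}).$$
By the Borel–Cantelli lemma, $\Lambda_t=O(\log^3t)$ almost surely. Since $A_t/t\to\alpha\,\mathbb EX_tX_t^\top$ almost surely, the claim follows. ∎

## 5. Concluding Remarks

In a linear market, dealers who all assume a linear BCL end up producing one. Whether they also reach equilibrium depends on the noise law they assume. With Gaussian noise they do not, and the disclosure rule then affects the client's price.

The results have three limits. The dealers are symmetric and share their tuning parameters, which Lemma 4.1(ii) and the pairwise potential both require. The noise law is fixed, as in [20]; we do not analyze dealers who keep re-estimating $\sigma$, and Theorem 3.5(ii)–(iii) holds $\sigma$ fixed. Finally, $\mu$ can be very small when $\sigma$ is small relative to $W\bar x$, as can the curvature constant in [20].

## Appendix A. Omitted Proofs

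### A.1 Proof of Lemma 3.2

When all forecasts equal $c$, we have $r_{(n)}=q_t(v_{(n)},c)$. Under Assumption 3.1(a)–(b), every residual in (4.1) is then Lipschitz and nonincreasing in $c$, and so is $h_t$. Hence
$$\theta\mapsto-\mathbb E\int_0^{\langle\theta,X_t\rangle}h_t(c)\,dc$$
is convex and differentiable. Its minimizers over $\Theta$ satisfy (3.2), so a steady state exists.

**The Gaussian model.** Put $w(r,v)=v-r$ for first-order profit, and
$$w(r,v)=\frac{V_t(r)-V_t(v)}{|V_t'(r)|}$$
for exact profit. In the exact case, convexity of $V_t$ gives $w\le v-r\le\bar m$. The price $V_t(r)$ is a positive combination of powers $(1+r)^{-\tau}$ with $0<\tau\le\bar\tau$. Therefore $V_t''/|V_t'|\le(\bar\tau+1)/(1-\bar m)$ on the quoting range, and
$$\partial_rw=-1+wV_t''/|V_t'|\in[-1,-\tfrac12].$$
In the first-order case $\partial_rw=-1$.

The derivative of the objective in (2.1) has the sign of $w(r,v)-\sigma R((r-b)/\sigma)$. This expression is strictly decreasing in $r$ and strictly increasing in $v$ and $b$. So the quote is unique. It is either the capped quote $v-\bar m$ or the root of
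$$w(r,v)=\sigma R\big((r-b)/\sigma\big).\tag{A.1}$$
It is continuous, uniformly bounded on bounded sets, and strictly increasing in $v$. Its derivative in $b$ is $0$ at the cap and $R'/(R'+|\partial_rw|)$ elsewhere. This proves (a). It also shows that $q_t(v,b)-b$ decreases in $b$ at a uniformly positive rate on bounded sets.

We have $e_\pm(z)=\pm\sigma\lambda(\pm z/\sigma)$. By Fact B.1, their derivatives are continuous and lie in $(0,1)$. This proves (b). Along the diagonal, every residual in (4.1) therefore decreases at a uniformly positive rate, which proves (c).

For later use put $z_n=(r_{(n)}-c)/\sigma$. Then $Nh_t(c)/\sigma$ is the conditional expectation of
$$\begin{array}{ll}z_2+\sum_{n\ge2}\lambda(z_n)&\text{(cover)},\\[2pt] z_2+(N-1)z_1&\text{(full)},\\[2pt] -\lambda(-z_1)+(N-1)z_1&\text{(print)},\\[2pt] -\lambda(-z_1)+\sum_{n\ge2}\lambda(z_n)&\text{(none)}.\end{array}\tag{A.2}$$

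Let $g$ be the inverse of $z\mapsto z+R(z)$. It is an increasing, $1$-Lipschitz bijection of $\mathbb R$. In a linear market with common forecast $m_t+c$, equation (A.1) gives
$$z_n=g\big((\xi_{(n)}-c)/\sigma\big),\qquad\mathsf m=\sigma R(z_1).\tag{A.3}$$
The expectations in (A.2) then do not depend on the request. As $c$ increases, each decreases continuously and strictly from $+\infty$ to $-\infty$. Let $c_\star$ be the zero. The vectors $\beta^j+c_\star\mathbf e_1$ make $h_t(b_t^\star)=0$, so they satisfy (3.2).

**The equilibrium model.** Differentiating (2.2) gives
$$a'(\xi)=\frac{K'(\xi)}{K(\xi)}\big(\xi-a(\xi)\big)=\frac{K'(\xi)}{K(\xi)^2}\int_{-\Delta}^\xi K.\tag{A.4}$$
Since $K'/K$ is nonincreasing, we have $a'\le1$.

To examine the left endpoint, temporarily translate the support to $[0,2\Delta]$. Write $G(\xi)=\xi\gamma(\xi)$, where $\gamma(\xi)=\int_0^1G'(s\xi)\,ds$ is positive and $C^1$. Then
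$$a'(\xi)=(N-1)\,G'(\xi)\,\gamma(\xi)^{-N}\int_0^1s^{N-1}\gamma(s\xi)^{N-1}ds .$$
Thus $a'$ is positive and $C^1$ on the closed support. The continued function $a$ is a bi-Lipschitz bijection of $\mathbb R$ with slopes at most $1$, and $a(\xi)\le\xi$ everywhere. This proves (a).

The law $F$ has compact support $[z_-,z_+]$. At the point $a(\xi)-c_0$ its density is $f=K'(\xi)/a'(\xi)$. This density is continuous on the support and positive except possibly at $z_-$. By (A.4), $F/f=\xi-a(\xi)$ is nondecreasing. Inside the support we therefore have
$$0<e_-'(z)=\frac{f(z)}{F(z)^2}\int_{z_-}^zF\le1,\qquad 0\le e_+'(z)\le\frac{f(z)(z_+-z)}{1-F(z)}.$$
The last ratio is bounded because $f(z_+)>0$. Outside the support, $e_\pm$ continue continuously with slope $0$ or $1$. This proves (b).

At $b_t^\star=m_t+c_0$, the quotes are $m_t+a(\xi_{i,t})$. Hence $y_{i,t}-b^\star_t$ has law $F$ and is independent of $(\omega_t,\xi_{i,t})$. The residual is its conditional mean given what dealer $i$ observes. It follows that $h_t(b^\star_t)=0$, and (3.2) holds.

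At the common forecast $b_t^\star+u$, the arguments in (4.1) are $a(\xi_{(n)}-u)-c_0$. With positive probability, all shocks lie in $[-\Delta/4,\Delta/4]$. On that event the winner's residual decreases at a uniformly positive rate for $|u|\le\Delta/4$. All residuals are nonincreasing in $u$ on every event. This gives (c) for $|u|\le\Delta/4$. Monotonicity extends it to $|u|\le2B$ with a smaller $\mu$. ∎

### A.2 Proof of Theorem 3.4

The statement about the steady state in part (i) was shown above. The regret bound follows from Theorem 3.3 and the next lemma.

**Lemma A.1.** *In the equilibrium model, condition on the past and on $\omega_t$, and let $U=\max_k|u_{k,t}|$. Each dealer's expected regret in round $t$ is $O(U^2)$, with a constant depending only on $G$, $N$ and $B$.*

*Proof.* One-round regret is bounded and vanishes when $U=0$. We may therefore assume that $U$ is positive and small. Subtract $m_t$ from all yields, and translate the support of $G$ to $[0,\bar\xi]$. Dealer $k$ quotes $u_k+a(\xi_k-u_k)$.

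Fix dealer $i$ with shock $\xi$, and write her possible quotes as $a(\zeta)$ for $\zeta\in\mathbb R$. Ties have probability zero, so her win probability and payoff are
$$Q(\zeta)=\prod_{k\ne i}G(\chi_k(\zeta)),\qquad \Pi(\zeta)=(\xi-a(\zeta))\,Q(\zeta),$$
where $\chi_k(\zeta)=u_k+a^{-1}(a(\zeta)-u_k)$. Her actual quote is $a(\zeta_i)$ for some $\zeta_i$, and $\Pi(\zeta_i)\ge0$. Since $a$ is bi-Lipschitz, there is $\eta=O(U)$ such that
$$|\chi_k(\zeta)-\zeta|\le\eta,\qquad|\chi_k(\zeta)-u_k-\zeta|\le\eta,\qquad|\zeta_i-\xi|\le\eta .$$

*Boundary types.* Extend $K$ by $0$ and $1$ outside the support. We have $|Q-K|=O(U)$ everywhere, and $Q=K$ outside $[-\eta,\bar\xi+\eta]$. The equilibrium payoff $(\xi-a(\zeta))K(\zeta)$ is Lipschitz and is maximized at $\zeta=\xi$. So every type has regret $O(U)$. The types outside $[3\eta,\bar\xi-2\eta]$ have probability $O(U)$, and they contribute $O(U^2)$.

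*Interior types.* Let $\xi\in[3\eta,\bar\xi-2\eta]$. Continue $G$ to the right of $\bar\xi$ with slope $G'(\bar\xi)$, and call the result $\hat G$. Define $\hat Q$ and $\hat\Pi$ using $\hat G$. Then $\Pi\le\max(\hat\Pi,0)$ and $\hat\Pi(\zeta_i)=\Pi(\zeta_i)$.

Consider the interval $\mathcal J=[2\eta,\bar\xi+\eta]$, which contains $\zeta_i$. On $\mathcal J$ we have $\chi_k'(\zeta)=a'(\zeta)/a'(\chi_k-u_k)=1+O(U)$, because $a'$ is Lipschitz on $(0,\infty)$. Hence
$$\frac{\hat G(\chi_k)}{\hat G'(\chi_k)\,\chi_k'}=\frac{\hat G(\zeta)}{\hat G'(\zeta)}+O(U).$$
The harmonic mean of these $N-1$ positive numbers is $(N-1)\hat Q/\hat Q'$, so it satisfies the same estimate.

By (A.4), $a'\hat G/((N-1)\hat G')=\zeta-a(\zeta)$ on $[0,\bar\xi]$. The identity holds up to $O(U)$ on $[\bar\xi,\bar\xi+\eta]$ by Lipschitz continuity. Therefore, on $\mathcal J$,
$$\hat\Pi'(\zeta)=\hat Q'(\zeta)\Big(\xi-a(\zeta)-a'(\zeta)\frac{\hat Q(\zeta)}{\hat Q'(\zeta)}\Big)=\hat Q'(\zeta)\big(\zeta_i-\zeta+O(U)\big).$$
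The factor $\hat Q'$ is positive and bounded. Moving away from $\zeta_i$ can thus increase $\hat\Pi$ only over a distance $O(U)$, and only at a rate $O(U)$. This gives $\sup_{\mathcal J}\hat\Pi\le\Pi(\zeta_i)+O(U^2)$.

It remains to consider quotes outside $\mathcal J$. Those with $\zeta>\bar\xi+\eta$ are dominated by $\bar\xi+\eta$, which already wins surely. Those with $\zeta\le-\eta$ never win. For $-\eta<\zeta<2\eta$ we have $Q(\zeta)\le Q(2\eta)=O(U)$, so $\Pi(\zeta)\le\Pi(2\eta)+O(U^2)$. Every interior type therefore has regret $O(U^2)$. ∎

For part (ii), subtract $m_t$ again. The steady-state quote is $\tilde a(\xi)=c_\star+\sigma g((\xi-c_\star)/\sigma)$. It is strictly increasing and $1$-Lipschitz. Put $r_0=\tilde a(-\Delta)$. By (A.1), the lowest type has a strictly positive markup $\mathsf m_0=-\Delta-r_0$.

Suppose that $\max_k|u_{k,t}|\le\eta$ and $\xi_{i,t}\le-\Delta+\eta$. Dealer $i$ then quotes at most $r_0+2\eta$. She can win only if every rival has $\tilde a(\xi_k)\le r_0+3\eta$. Her expected profit therefore tends to zero with $\eta$.

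If $\eta<\mathsf m_0/4$, the alternative quote $r_0+\mathsf m_0/2$ earns at least
$$\frac{\mathsf m_0}2\,\mathbb P\big(\tilde a(\xi)\le r_0+\mathsf m_0/4\big)^{N-1}>0 .$$

Fix a sufficiently small $\eta$. The forecasts are independent of the current shocks. So in each round with $\max_k|u_{k,t}|\le\eta$, expected regret is at least a positive constant. By Theorem 3.3 and Markov's inequality, the expected number of other rounds is $O(\log T)$. ∎

### A.3 Proof of Theorem 3.5

**Part (i).** Move all intercepts together in (3.2). Since $\theta_\star$ is interior, this gives $\mathbb Eh_t(b^\star_t)=0$. Under the print rule, (A.2) then gives $\mathbb Ez_1>0$. Under the full rule it gives $\mathbb Ez_1\ge0$, because $z_2\le z_1$.

By (A.1) and $w\le v-r$, we have $\mathsf m\ge\sigma R(z_1)$. The function $R$ is increasing and convex, so Jensen's inequality gives
$$\mathbb E\,\mathsf m\ge\sigma R(0)=\sigma\sqrt{\pi/2}.$$

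For the second bound, note that $v_{(1),t}-b^\star_t=\mathsf m+\sigma z_1$. By Fact B.1, $R(z)\ge3\max(z,0)$. Hence
$$|v_{(1),t}-b^\star_t|\le\mathsf m+2\sigma\max(z_1,0)-\sigma z_1\le\tfrac53\mathsf m-\sigma z_1 .$$
Take expectations.

In the remaining parts we rescale so that $\sigma=1$, and use (A.3).

**Part (ii).** Put $\zeta=g(\Delta-c_\star)$. Every $z_n$ lies in $[\zeta-2\Delta,\zeta]$. By (A.2), $\sum_{n\ge2}\mathbb E\lambda(z_n)$ equals $-\mathbb Ez_2$ under the cover rule and $\mathbb E\lambda(-z_1)$ under the none rule. Since $\lambda(z)>z$, both cases give
$$(N-1)\lambda(\zeta-2\Delta)\le\lambda(2\Delta-\zeta),\qquad(N-1)\lambda(\zeta)\ge-\zeta .$$
The first inequality forces $\zeta\to-\infty$. As $z\to-\infty$, we have $\log\lambda(z)=-z^2/2+O(1)$ and $\lambda(-z)=O(|z|)$. Taking logarithms gives
$$\zeta^2/2-O(1)\le\log N\le(|\zeta|+2\Delta)^2/2+O(\log|\zeta|).$$
Thus $z_1=-(1+o(1))\sqrt{2\log N}$. The claim follows from $|z|R(z)\to1$.

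**Part (iii).** Evaluate all $z_n$ at $c=c_\star^{\rm full}$. Then $\mathbb Ez_2\le0\le\mathbb Ez_1$. Put $\bar z=\frac1{N-1}\sum_{n\ge2}\mathbb Ez_n$, so that $\bar z\le\mathbb Ez_2\le0$. Since $g$ is $1$-Lipschitz,
$$\mathbb Ez_1-\mathbb Ez_2\le\mathbb Ez_1-\bar z\le D<\lambda(0).$$
By Fact B.1, $\lambda$ is convex and $\lambda(z)\ge z+\lambda(0)$ for $z\le0$. Jensen's inequality gives
$$\frac1{N-1}\sum_{n\ge2}\mathbb E\lambda(z_n)\ge\bar z+\lambda(0)>\mathbb Ez_1,\qquad -\mathbb E\lambda(-z_1)\le\mathbb Ez_1-\lambda(0)<\mathbb Ez_2 .$$

Compare the lines of (A.2). At $c_\star^{\rm full}$, the expected residual is positive under the cover rule and negative under the print rule. Both are strictly decreasing in $c$, so $c_\star^{\rm print}<c_\star^{\rm full}<c_\star^{\rm cover}$. Finally, the markup $R(g(\xi_{(1)}-c))$ is strictly decreasing in $c$. ∎

### A.4 Proof of Proposition 3.6

The quote is $q(v,b)=b+\sigma z=v-\sigma R(z)$, where $z=g((v-b)/\sigma)<(v-b)/\sigma$. By Fact B.1, a dealer with estimate $W$ quotes at least
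$$q(-\Delta,W)>-\Delta-\sigma^2/W .$$
Also $R(-\frac12)=1/\lambda(\frac12)>\frac12$, so $g(0)<-\frac12$. A dealer whose estimate is at most $\Delta$ therefore quotes at most
$$q(\Delta,\Delta)<\Delta-\sigma/2 .$$
By hypothesis, the first dealer beats the second on every request.

Suppose that one dealer wins a whole episode. With one security, the second stage of TSMT returns the first-stage estimate. The winner's next estimate is the projected mean of the covers she saw, which is at most $\Delta$. The loser's next estimate is $W$. So the loser wins the whole of the next episode. The first episode consists of a single request, which starts the induction. ∎

## Appendix B. Standard Results and Facts

**Fact B.1.** We have $R(z)=\int_0^\infty e^{zs-s^2/2}ds$. Hence $R$ is positive, increasing and convex, with $R(0)=\sqrt{\pi/2}$ and $R'(0)=1$. For $z<0$ we have $R(z)<1/|z|$, and $|z|R(z)\to1$ as $z\to-\infty$. For $z\ge0$, splitting $e^{zs}$ into its even and odd parts gives
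$$R(z)\ge\sqrt{\pi/2}\,e^{z^2/2}+z\ge\big(\sqrt{\pi e/2}+1\big)z\ge3z .$$
The function $\lambda(z)=1/R(-z)$ satisfies $\lambda(z)>z$, $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$ [23].

**Fact B.2.** If $A$ and $A'$ are positive semidefinite, then $\det(I+A+A')\le\det(I+A)\det(I+A')$.
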